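\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Which V2V Links Reduce the Time Headway of a Platoon with Identical Linear Controllers?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which Vehicle-to-Vehicle (V2V) links lower the time headway at which a platoon can be string stable. All vehicles use the same linear time-invariant law. It combines a local feedback with independently chosen feedbacks on the motion relative to predecessors up to $r$ places ahead. All links share one channel model, and the loop gain rolls off. We prove that string stability is preserved when the data of every intermediate predecessor are replaced by linear interpolation between the vehicle and its $r$-th predecessor. Hence, for any uncertain family of stable actuator and channel models, the minimum headway is exactly $1/r$ times the single-predecessor minimum, and the immediate and $r$-th predecessors are as good as all $r$. For constant gains and a parasitic lag of at most $\tau_0$, we obtain the following. (1) With positions and velocities, the minimum headway is $2\tau_0/r$; the known sufficient value is $4\tau_0/(1+r)$. (2) If $m$ predecessor accelerations are fed forward and the vehicle's own acceleration is not used, the minimum lies between $2$ and $10$ times $\tau_0/((m+1)r)$. (3) If position and velocity feedback may involve followers, arbitrarily small headways are stable on every ring if and only if some link is used in both directions. One rear sensor gives error bounds independent of platoon length at any positive headway, with gains that grow as the headway shrinks.
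\end{abstract}

\section{Introduction}

A connected vehicle can listen to many of the vehicles around it. Which of them must it listen to in order to follow as closely as string stability permits, and how close is that?

Under a Constant Time Headway Policy (CTHP), the desired gap at speed $v$ is $d+hv$, so highway capacity depends on how small the headway $h$ can be made. Suppose the actuator has an unknown lag of at most $\tau_0$. Adaptive Cruise Control (ACC), which uses the position and velocity of the immediate predecessor, then needs $h\ge2\tau_0$ \cite{swaroop}. Darbha, Konduri and Pagilla \cite{dkp} showed that $r$ predecessors bring this down to $4\tau_0/(1+r)$, and to $2\tau_0/(1+r)$ with acceleration feedforward. They noticed that the immediate and $r$-th predecessors alone give the same values. Their analysis uses equal gains on all links and a sufficient test for string stability, and they left the tight bound as an open problem. It was therefore also unknown whether two links really are as good as $r$.

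Later work added relative acceleration feedback \cite{bian}, communication delay \cite{abol1,abol2,ma1} and actuator dead time \cite{ma2}. The multiple-predecessor bounds in these papers again rest on equal gains and a sufficient small-gain test, and each new model has needed a new analysis. Dynamic controllers with one and two predecessors were compared numerically in \cite{ploeg}. The closest general limitation is that of Middleton and Braslavsky \cite{mb}. They prove string instability for limited range, limited bandwidth and small enough headway, even with nonidentical controllers, but do not locate the threshold. Looking backward is known to improve stability in car-following models \cite{nakayama,horn} and in strings of double integrators \cite{farnam,herman}. Those results do not concern the headway limit caused by uncertain lag.

In this paper, we reduce the multiple-predecessor problem exactly to the single-predecessor problem, for arbitrary stable parasitic dynamics and identical linear controllers of any order.
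\begin{enumerate}
\item Any string stable look-ahead law of range $r$ can be turned, by a formula that does not involve the vehicle model, into a string stable law that has the same headway and uses only the $r$-th predecessor (Theorem~\ref{thm:chord}).
\item When the local feedback is chosen independently of the link gains and the links share a channel model, range $r$ divides the minimum headway by exactly $r$. Intermediate links add nothing (Theorem~\ref{thm:range}). Corollary~\ref{cor:exact} gives exact values in three settings.
\item Pure acceleration feedforward violates this independence. There, with a first-order lag, $m$ acceleration signals give a headway of order $\tau_0/((m+1)r)$ (Theorem~\ref{thm:ff}).
\item With a first-order lag and position and velocity feedback, the headway limit on a ring disappears exactly when some link is two-way (Theorem~\ref{thm:rear}).
\end{enumerate}
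The reduction rests on a classical fact, Laguerre's theorem on polar derivatives \cite{debruijn,rs}. To our knowledge it has not been applied to string stability before.

Section~\ref{sec:pb} sets up the problem. Section~\ref{sec:main} states the results and proves the reduction. Section~\ref{sec:num} gives examples, and Section~\ref{sec:conc} concludes. The remaining proofs are in the appendices.

\section{Background and Problem Description}\label{sec:pb}

Let $x_i,v_i,a_i,u_i$ be the position, velocity, acceleration and input of vehicle $i$, where vehicle $0$ leads. The spacing error is $e_i=x_i-x_{i-1}+d+hv_i$. Capital letters denote Laplace transforms of deviations from steady motion. The vehicle model is
\begin{equation}
s^2X_i=G(s)U_i. \label{eq:plant}
\end{equation}
We call the family $G=1/(1+\tau s)$, $\tau\in(0,\tau_0]$, the \emph{lag model}. A \emph{look-ahead law of range $r$} is
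\begin{equation}
U_i=-K_0(s)X_i-M(s)\sum_{l=1}^rK_l(s)(X_i-X_{i-l}). \label{eq:law}
\end{equation}
Here $K_0$ is the local feedback and $K_l$ is the feedback on link $l$. The channel $M$ describes sensing and communication. For instance, $M=e^{-\ell s}$ describes time-stamped data with latency $\ell$. The pair $(G,M)$ is only known to lie in a set $\mathcal U$, which is arbitrary. In the lag model, $M=1$.

Throughout, we assume the following.
\begin{itemize}
\item $G$, $M$ and all $K_l$ are analytic on $\re s\ge0$ and real for real $s$.
\item $G(0)\ne0$, $M(0)=1$ and $K_0(0)=0$.
\item The loop gain rolls off: $GK_0$ and $GMK_l$ are $o(|s|^2)$ as $s\to\infty$ in $\re s\ge0$.
\end{itemize}
Delays and high-order dynamics are allowed. Setting $u_i=0$ in steady motion shows that the headway of \eqref{eq:law} is
\begin{equation}
h=\frac{K_0'(0)}{\sum_{l=1}^r lK_l(0)}. \label{eq:h}
\end{equation}

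The law of \cite{dkp} is
\begin{multline}
u_i=\sum_{l}\big[k_{al}a_{i-l}-k_{vl}(v_i-v_{i-l})\\
-k_{pl}(x_i-x_{i-l}+ld+lhv_i)\big]. \label{eq:ff}
\end{multline}
It is the case $K_l=k_{al}s^2+k_{vl}s+k_{pl}$ and $K_0=hs\sum lk_{pl}-s^2\sum k_{al}$ of \eqref{eq:law}. We allow gains of either sign.

Define the characteristic function
\begin{equation}
F(s,w)=s^2+GK_0+GM\sum_{l=1}^rK_l\,(1-w^l), \label{eq:F}
\end{equation}
and put $D(s)=F(s,0)$ and $H_l=GMK_l/D$. In a homogeneous platoon, $X_i=\sum_lH_lX_{i-l}$, and the spacing errors obey the same recurrence. Its \emph{spatial roots} $z_1(s),\dots,z_r(s)$, some possibly zero, are given by
\begin{equation}
F(s,w)=D(s)\prod_{k=1}^r\big(1-z_k(s)w\big). \label{eq:roots}
\end{equation}

\begin{definition}\label{def:ss}
The law is \emph{string stable} for $(G,M)$ if $D$ has no zero in $\re s\ge0$ and, for every real $\omega$, all $|z_k(j\omega)|\le1$ and at most one $z_k(j\omega)$ equals $1$. It is \emph{robustly string stable} if this holds for every $(G,M)\in\mathcal U$.
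\end{definition}

This is the spectral radius criterion of \cite{dkp}, except that we exclude a repeated root at $1$. Such a root gives solutions that grow linearly along the string. At $\omega=0$, the exclusion says that the denominator in \eqref{eq:h} is nonzero. The usual sufficient test is the much stronger condition
\begin{equation}
\sum_l\|H_l\|_\infty\le1. \label{eq:small}
\end{equation}

A \emph{design class} is specified by any set $\mathcal K_0$ containing $K_0$, and a convex cone $\mathcal K$ containing $0$ and each of $K_1,\dots,K_r$. It may also impose a budget $\sum_{l\ge1}\|K_l\|\le\kappa$ for some seminorm. Examples of $\mathcal K$ are all position and velocity gains, all nonnegative such gains, and all stable rational filters of a given growth. The choice of $K_0$ is not tied to that of the $K_l$.

For a finite nonempty set $S$ of positive integers, let $h_{\min}(S)$ be the infimum of \eqref{eq:h} over the robustly string stable laws of the class that use only links in $S$. All minimum headways below are infima, with $\inf\emptyset=\infty$.

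\section{CTHP with Communicated Information}\label{sec:main}

We first remove the intermediate predecessors and deduce the minimum headway. We then treat two architectures that fall outside this formula.

\subsection{CTHP with Information from $r$ Predecessors}

In \eqref{eq:law}, replace $X_{i-l}$ by the interpolated value $(1-l/r)X_i+(l/r)X_{i-r}$. We call the result the \emph{chord law}:
\begin{equation}
U_i=-K_0X_i-M\tilde K(X_i-X_{i-r}),\quad \tilde K=\sum_{l=1}^r\frac lrK_l. \label{eq:chord}
\end{equation}
By \eqref{eq:h}, its headway is unchanged. Its characteristic function is $\tilde F(s,w^r)$, where
\[
\tilde F(s,W)=s^2+GK_0+GM\tilde K\,(1-W).
\]
It gives $X_i=\tilde HX_{i-r}$, with $\tilde H=GM\tilde K/\tilde D$ and $\tilde D(s)=\tilde F(s,0)$.

\begin{theorem}\label{thm:chord}
Let the law \eqref{eq:law} be string stable for $(G,M)$.
\begin{itemize}
\item[(a)] $\tilde D$ has no zero in $\re s\ge0$, and $\|\tilde H\|_\infty\le1$.
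\item[(b)] For every $s$ with $\re s\ge0$,
\[
\{\tilde F(s,W):|W|\le1\}\subseteq\{F(s,w):|w|\le1\}.
\]
\item[(c)] If every $H_l$ has a nonnegative impulse response, so does $\tilde H$.
\end{itemize}
\end{theorem}

\begin{remark}
Part (b) says that the discarded links were not providing stability margin either. Add a disturbance of frequency $\omega$ to each acceleration. The Euclidean gain from these disturbances to the positions, maximized over platoon length, is the Toeplitz operator norm $\sup_{|w|<1}1/|F(j\omega,w)|$. The chord law does not increase it at any frequency. Part (c) covers the peak criterion of \cite[Sec.~III-D]{dkp}.
\end{remark}

The next lemma is a form of Laguerre's theorem; see \cite{debruijn,rs}. We include its short proof.

\begin{lemma}\label{lem:lag}
Let $f$ be a complex polynomial of degree at most $r$, and let $\tilde f(W)=f(1)+(W-1)f'(1)/r$.
\begin{itemize}
\item[(i)] If $f$ has no zero in $|w|<1$ and no multiple zero at $1$, then $\tilde f$ has no zero in $|W|<1$.
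\item[(ii)] Every value of $\tilde f$ on $|W|\le1$ is a value of $f$ on $|w|\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) If $f(1)=0$, then $\tilde f$ is a nonzero multiple of $W-1$. Otherwise write $f=f(0)\prod_{k=1}^r(1-z_kw)$, with $|z_k|\le1$ and $z_k\ne1$. Since $f'(1)/f(1)=-\sum z_k/(1-z_k)$, we have for $W\ne1$
\begin{equation}
\frac{2\tilde f(W)}{(1-W)f(1)}=\frac{1+W}{1-W}+\frac1r\sum_{k=1}^r\frac{1+z_k}{1-z_k}. \label{eq:cayley}
\end{equation}
Each term of the sum has nonnegative real part. For $|W|<1$, the first term on the right has positive real part. Thus $\tilde f(W)\ne0$.

(ii) Suppose $f$ omits the value $c$ on the closed disk. Apply \eqref{eq:cayley} to $f-c$, for which all $|z_k|<1$. The right side has positive real part for $|W|\le1$, $W\ne1$. Also $\tilde f(1)=f(1)\ne c$. So $\tilde f$ omits $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chord}]
We first extend the root condition into the right half-plane. The power sum $p_n(s)=\sum_kz_k(s)^n$ is a polynomial in $H_1,\dots,H_r$ without constant term. It is therefore analytic on $\re s\ge0$ and tends to zero at infinity. On the imaginary axis $|p_n|\le r$, so by the maximum principle the same bound holds throughout. The power series
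\[
\sum_{n\ge1}p_n(s)w^n=\sum_k\frac{z_k(s)w}{1-z_k(s)w}
\]
thus converges for $|w|<1$, which forces $|z_k(s)|\le1$. Hence
\begin{equation}
F(s,w)\ne0\quad\text{for }\re s\ge0,\ |w|<1. \label{eq:free}
\end{equation}
Now let $w$ tend to $1$ from below. The limit $F(\cdot,1)$ is not identically zero, because $F(s,1)/s^2\to1$. By Hurwitz's theorem it has no zero in $\re s>0$. Together with Definition~\ref{def:ss}, this shows that $w=1$ is never a multiple zero of $F(s,\cdot)$ when $\re s\ge0$.

Fix such an $s$ and put $f=F(s,\cdot)$. From \eqref{eq:F}, $\tilde f=\tilde F(s,\cdot)$. Lemma~\ref{lem:lag}(i) gives $\tilde D(s)\ne0$ and $1-\tilde H(s)W\ne0$ for $|W|<1$. This proves (a). Lemma~\ref{lem:lag}(ii) proves (b).

For (c), note that
\[
\tilde H=\frac{\sum_l(l/r)H_l}{1-\sum_l(1-l/r)H_l}.
\]
Since $\sum_lH_l(0)=1$, the sum in the denominator has a nonnegative impulse response of total mass at most $1-1/r$. The geometric series for $\tilde H$ therefore converges, and each term has a nonnegative impulse response.
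\end{proof}

\begin{remark}
Where no spatial root equals $1$, the argument amounts to the identity
\[
\frac{1+\tilde H}{1-\tilde H}=\frac1r\sum_{k=1}^r\frac{1+z_k}{1-z_k}.
\]
The chord law averages the $r$ spatial modes in a coordinate in which the non-amplifying modes form a half-plane.
\end{remark}

\subsection{CTHP with the Immediate and $r$-th Predecessors}

The chord law does not regulate the gap to the immediate predecessor directly. To restore that feedback, give it a weight $\beta\in[0,1]$:
\begin{equation}
U_i=-K_0X_i-M\tilde K\big(X_i-\beta X_{i-1}-(1-\beta)X_{i-r}\big). \label{eq:two}
\end{equation}

\begin{theorem}\label{thm:range}
Fix any uncertainty set $\mathcal U$ and any design class.
\begin{itemize}
\item[(a)] For every link set $S$ with largest element $r$,
\begin{equation}
h_{\min}(S)=\frac{h_{\min}(\{1\})}{r}. \label{eq:main}
\end{equation}
\item[(b)] Let a law of the class with range $r$ and headway $h$ be robustly string stable. Then \eqref{eq:two} is in the class, is robustly string stable, satisfies \eqref{eq:small}, and has headway $rh/(\beta+(1-\beta)r)$.
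\item[(c)] In (b), let every vehicle $i\ge r$ use \eqref{eq:two} with its own model $(G_i,M_i)\in\mathcal U$. Starting from steady motion,
\[
\|a_i\|_2\le\max_{0\le k<r}\|a_k\|_2\quad\text{for all }i.
\]
\end{itemize}
\end{theorem}

\begin{proof}
The weights $l/r$ lie in $[0,1]$. Hence $\tilde K\in\mathcal K$ and $\|\tilde K\|\le\sum_{l\ge1}\|K_l\|$, so \eqref{eq:two} is in the class. Its characteristic function is
\[
\tilde D\,\big[1-\tilde H\,(\beta w+(1-\beta)w^r)\big].
\]
By Theorem~\ref{thm:chord}(a), this has no zero for $\re s\ge0$, $|w|<1$, and \eqref{eq:small} holds. A zero at $w=1$ is simple because $\beta+(1-\beta)r\ne0$. Since $\tilde K$ does not depend on $(G,M)$, these statements hold on all of $\mathcal U$. With \eqref{eq:h}, this proves (b).

Taking $\beta=1$ gives $h_{\min}(\{1\})\le r\,h_{\min}(S)$. Conversely, take a robustly string stable single-predecessor law and move its link to the $r$-th predecessor. This replaces $F(s,w)$ by $F(s,w^r)$, which preserves Definition~\ref{def:ss}, and it divides the headway by $r$. This proves (a).

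In (c), $X_i=\tilde H_i(\beta X_{i-1}+(1-\beta)X_{i-r})$ with $\|\tilde H_i\|_\infty\le1$. Parseval's identity and induction on $i$ give the bound.
\end{proof}

It remains only to solve single-predecessor problems. Appendix~\ref{app:exact} does so in the following cases.

\begin{corollary}\label{cor:exact}
Let $M=1$ and $r=\max S$.
\begin{itemize}
\item[(a)] Take the lag model. Let $K_0$ be any multiple of $s$, and let $K_l=k_{al}s^2+k_{vl}s+k_{pl}$ with $\sum|k_{al}|\le\kappa$. Then
\[
h_{\min}(S)=\frac{2\tau_0}{r(1+2\kappa)}.
\]
In particular, positions and velocities alone give $2\tau_0/r$.
\item[(b)] Take two lags, $G=1/((1+\epsilon\tau_1s)(1+\epsilon\tau_2s))$, with $\tau_1,\tau_2>0$ and $\epsilon\in(0,1]$ unknown. Let $K_0$ and the $K_l$ be any polynomials of degree at most two, with $K_0(0)=0$. Then
\[
h_{\min}(S)=\frac{2\tau_1\tau_2}{r(\tau_1+\tau_2)}.
\]
\item[(c)] Take $G=e^{-\theta s}/(1+\tau s)$, with unknown $\theta\ge0$ and $\tau>0$ such that $\theta+\tau\le\tau_0$. Let $K_0$ and the $K_l$ be any stable rational functions that are $O(|s|^2)$, with $K_0(0)=0$. Then $h_{\min}(S)=\tau_0/r$.
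\end{itemize}
\end{corollary}

\begin{remark}
For $r=1$, part (a) is in \cite[Remark~3]{dkp}, which builds on \cite{rajamani}. That remark points out that unlimited feedback of the vehicle's own acceleration removes the bound, and that a finer actuator model is needed to restore it. Parts (b) and (c) give the exact bound for two such models.
\end{remark}

\begin{remark}\label{rem:radar}
The proofs are unchanged if $MK_l$ is replaced by a sum over several channels, such as radar and radio. If the radar reaches only the immediate predecessor, the case $\beta=1$ still applies. Then \eqref{eq:main} holds with ``$\ge$'', but we do not claim equality.
\end{remark}

\subsection{CTHP with Acceleration Feedforward}

The law \eqref{eq:ff} may not use $a_i$. This ties $K_0$ to the $K_l$, and the chord law generally does use $a_i$. So \eqref{eq:main} need not hold. Theorem~\ref{thm:chord} nevertheless limits what the intermediate links can achieve.

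\begin{theorem}\label{thm:ff}
Take the lag model and laws \eqref{eq:ff} of range $r$.
\begin{itemize}
\item[(a)] If at most $m$ of the $k_{al}$ are nonzero, robust string stability requires
\[
h\ge\frac{2\tau_0}{(m+1)r}.
\]
\item[(b)] Let $1\le m\le r$. For every
\[
h>\frac{5\tau_0}{((m+1)^2+1)\lfloor r/m\rfloor},
\]
some robustly string stable law with headway $h$ uses at most $m$ predecessors in all. This threshold is at most $10\tau_0/((m+1)r)$.
\item[(c)] If accelerations come only from the immediate and $r$-th predecessors, the minimum headway is exactly $\tau_0/r$. This holds whether or not the other positions and velocities are available.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:ff}.

\subsection{CTHP with Information from a Follower}

Now let $S$ be a finite set of nonzero integers, where negative $l$ denotes a follower. Take the lag model and the law \eqref{eq:ff}, summed over $l\in S$, with all $k_{al}=0$, $\sum lk_{pl}\ne0$ and $h>0$. Define $F$ by \eqref{eq:F}, also summed over $S$. Call the law \emph{ring stable} if $F(s,w)\ne0$ whenever $\re s>0$, $|w|=1$ and $\tau\in(0,\tau_0]$. This says that no homogeneous ring of such vehicles has an exponentially growing mode.

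\begin{theorem}\label{thm:rear}
\begin{itemize}
\item[(a)] Ring stable laws with arbitrarily small headway exist if and only if $S$ contains both $q$ and $-q$ for some $q$.
\item[(b)] Let $h,k_p>0$ and $b\ge0$ satisfy
\begin{equation}
\rho:=1-\tau_0hk_p>0,\qquad (1+2b)h\rho^2>2\tau_0. \label{eq:cond}
\end{equation}
Let vehicles $1,\dots,n$ have arbitrary lags $\tau_i\in(0,\tau_0]$ and use
\begin{multline}
u_i=-\frac{v_i-v_{i-1}}h-k_pe_i+b\Big[\frac{v_{i+1}-2v_i+v_{i-1}}h\\
+k_p(x_{i+1}-2x_i+x_{i-1})\Big], \label{eq:rear}
\end{multline}
where vehicle $n$ omits the bracket. Then the platoon is asymptotically stable. Starting from steady motion,
\[
\|a_i\|_2+\|e_i\|_2+\|e_i\|_\infty\le C\|a_0\|_2
\]
for all $i$, where $C$ depends only on $h,k_p,b,\tau_0$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:rear}. The bracket in \eqref{eq:rear} is the bilateral term of \cite{horn}. Table~\ref{tab:sum} collects the results, and we draw four observations from them.

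\begin{enumerate}
\item[(I)] Within a design class, the test \eqref{eq:small} and the two-link topology of \cite{dkp} cost nothing in minimum headway. The loss in the earlier bounds comes from weighting the links equally.
\item[(II)] With equal relative acceleration gains $k_a$, the bound of \cite{bian} is $2\tau_0/(1+2rk_a)$. For the same total gain $\kappa=rk_a$, the optimum is $r$ times smaller.
\item[(III)] The extra factor $m$ in Theorem~\ref{thm:ff} arises because neighbors' accelerations stand in for the vehicle's own. It depends on the first-order model. By Corollary~\ref{cor:exact}(b) and (c), a second lag or a dead time restores a lower bound proportional to $1/r$.
\item[(IV)] A rear sensor lowers the headway without V2V, but \eqref{eq:cond} calls for velocity gains of order $\tau_0/h^2$. Range lowers it with no increase in gain.
\end{enumerate}

\begin{table}
\centering
\begin{tabular}{|l|l|c|}
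\hline
Actuator & Information & Minimum headway\\ \hline
Lag & position, velocity & $2\tau_0/r$\\ \hline
Lag & relative acceleration & $2\tau_0/(r(1+2\kappa))$\\ \hline
Two lags & any constant gains & $2\tau_1\tau_2/(r(\tau_1+\tau_2))$\\ \hline
Lag, dead time & any stable filters & $\tau_0/r$\\ \hline
Lag & $a_{i-1},a_{i-r}$ fed forward & $\tau_0/r$\\ \hline
Lag & $m$ signals fed forward & $\Theta(\tau_0/((m+1)r))$\\ \hline
Lag & one two-way link & $0$\\ \hline
\end{tabular}
\caption{Minimum headway under the hypotheses of Corollary~\ref{cor:exact} and Theorems~\ref{thm:ff} and \ref{thm:rear}.}
\label{tab:sum}
\end{table}

\section{Numerical Examples}\label{sec:num}

The values below are evaluated from the formulas; no simulation is involved. Let $\tau_0=0.5$~s and $r=3$.

With positions and velocities, the bound of \cite{dkp} is $0.5$~s and the true minimum is $1/3$~s. For a concrete design, take $\tilde K=s/1.1+0.05$ and $K_0=0.055s$. These make both coefficients in \eqref{eq:gap} positive, with single-link headway $1.1$~s. With $\beta=0.1$, the law \eqref{eq:two} has $h=1.1/2.8\approx0.39$~s.

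With accelerations fed forward from the first and third predecessors, the bound of \cite{dkp} is $0.25$~s and the true minimum is $1/6$~s. With all three accelerations, Appendix~\ref{app:ff} gives link weights $(-0.5,0.6,0.9)$, which allow any $h>0.5/3.4\approx0.147$~s.

Finally, $b=1$, $k_p=0.25$ and $h=0.4$~s satisfy \eqref{eq:cond}. Forward-looking ACC needs $1$~s for the same vehicles.

\section{Conclusions}\label{sec:conc}

For identical linear look-ahead laws with a common channel and independently chosen local feedback, range $r$ divides the minimum time headway by exactly $r$, whatever the stable parasitic dynamics. Intermediate predecessors do not reduce it further. In the first-order lag model, additional links do help when they replace a missing measurement of the vehicle's own acceleration, or when they are two-way.

We have not treated nonlinear or vehicle-dependent laws, or the value of redundant links against noise and packet loss. The exact minimum in the setting of Remark~\ref{rem:radar}, and the best constant in Theorem~\ref{thm:ff} for general $m$ and $r$, are not determined here.

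\appendices

\section{Proof of Corollary~\ref{cor:exact}}\label{app:exact}

By Theorem~\ref{thm:range}, it suffices to take $S=\{1\}$. Write $H=H_1$, and let $\eta$ be the headway. Then $H(0)=1$ and $\eta=-H'(0)$. The next lemma uses the pole-removal step of passive network synthesis \cite{brune}.

\begin{lemma}\label{lem:one}
Let $H=N/R$, where $N,R$ are real polynomials, $R$ is monic and Hurwitz of degree $n$, and $\deg N<n$. Suppose $H(0)=1$ and $\|H\|_\infty\le1$. Let $\eta=-H'(0)$, and let $c$ be the coefficient of $s^{n-1}$ in $R+N$. Then $\eta>0$ and $\eta c\ge2$.
\end{lemma}

\begin{proof}
We have $|H|<1$ in $\re s>0$, so $Z=(R+N)/(R-N)$ is positive real. A pole of a positive real function on the imaginary axis is simple with positive residue, and subtracting its principal part leaves a positive real function. At the origin the residue is $2/\eta$. So $\eta>0$, and $Z-2/(\eta s)$ is positive real. The latter tends to $1$ at infinity, so it has no zero in $\re s>0$. The monic polynomial
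\[
R+N-\frac2\eta\,\frac{R-N}{s}
\]
therefore has no zero there. Its coefficient of $s^{n-1}$, which is $c-2/\eta$, is minus the sum of its roots and is thus nonnegative.
\end{proof}

\emph{Lower bounds.} In (a), take $\tau=\tau_0$; then $c=(1+2k_{a1})/\tau_0\le(1+2\kappa)/\tau_0$. In (b), take $\epsilon=1$; then $c=(\tau_1+\tau_2)/(\tau_1\tau_2)$ for all gains. Lemma~\ref{lem:one} gives both bounds.

In (c), the function $e^{\theta s}H=K_1/((1+\tau s)D)$ is analytic on $\re s\ge0$ and vanishes at infinity. Its modulus is at most $1$ on the axis, hence throughout. It equals $1$ at the origin, so its derivative there, $\theta-\eta$, is nonpositive. Let $\theta\to\tau_0$.

\emph{Upper bounds.} We use small position gains, as in \cite{dkp}. For $0\le\alpha_1<\alpha_0$, take
\begin{gather*}
K_1=\alpha_1s^2+k_vs+k_p,\qquad k_v=(\alpha_0-\alpha_1)/\eta,\\
K_0=(\alpha_0-\alpha_1-1)s^2+\eta k_ps.
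\end{gather*}
Then $H=K_1/\hat D$, where $\gamma=k_v+\eta k_p$ and
\[
\hat D=s^2(1/G+\alpha_0-1)+\gamma s+k_p.
\]
Choose the constants as follows:
\begin{itemize}
\item[(a)] $\sigma=\tau_0$, $\alpha_0=1+\kappa$, $\alpha_1=\kappa$;
\item[(b)] $\sigma=\tau_1+\tau_2$, $\alpha_0=\sigma^2/(2\tau_1\tau_2)$;
\item[(c)] $\sigma=\tau_0$, $\alpha_0=1$.
\end{itemize}
Write $1/G(j\omega)+\alpha_0-1=p+jq$. In each case, for every admissible $G$ and $\omega>0$,
\[
p^2+q^2\ge\alpha_0^2,\qquad q\le\sigma\omega,\qquad p\le\alpha_0+\sigma^2\omega^2.
\]
Expanding the moduli at $s=j\omega$ gives
\begin{multline}
|\hat D|^2-|K_1|^2\ge\eta^2k_p^2\omega^2\\
+(\alpha_0^2-\alpha_1^2-2\sigma\gamma-2\sigma^2k_p)\omega^4. \label{eq:gap}
\end{multline}
If $\eta>2\sigma/(\alpha_0+\alpha_1)$, both coefficients are positive for small $k_p>0$. Then $|H(j\omega)|\le1$, and $\hat D$ has no zero on the imaginary axis.

Each actuator family is connected, and the right half-plane zeros of $\hat D$ are locally uniformly bounded. Their number is therefore constant over the family. For zero dead time and small lags it is zero, by the Routh test. So the law is robustly string stable. This proves (a), and letting $\alpha_1\uparrow\alpha_0$ proves (b) and (c). \hfill$\square$

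\section{Proof of Theorem~\ref{thm:ff}}\label{app:ff}

\emph{(a)} Take $\tau=\tau_0$ and put $A(w)=1-\sum k_{al}w^l$. As a polynomial in $s$,
\[
(1+\tau_0s)F(s,w)=\tau_0s^3+A(w)s^2+\cdots.
\]
By \eqref{eq:free}, its roots have negative real parts for $|w|<1$. Summing them shows that $\re A\ge0$ on the closed disk.

By Theorem~\ref{thm:chord}(a), Lemma~\ref{lem:one} applies to $\tilde H$, with $\eta=rh$ and $c=\tilde A(-1)/\tau_0$. Here $\tilde A$ is defined as in Lemma~\ref{lem:lag}. Thus $h>0$ and
\begin{equation}
rh\,\tilde A(-1)\ge2\tau_0. \label{eq:Abound}
\end{equation}
Let $T(\phi)=\re A(e^{j\phi})\ge0$. Lemma~\ref{lem:lag}(ii) and the maximum principle give $\tilde A(-1)\le\max T$.

It remains to prove $T\le m+1$. We use the standard bound for sets with forbidden differences \cite{kmf}. Choose $J\subseteq\{0,\dots,n-1\}$ greedily from the left, so that no two elements differ by an $l$ with $k_{al}\ne0$. Each choice excludes at most $m$ later elements, so $|J|\ge n/(m+1)$.

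Fix $\phi_0$ and let $y(\phi)=\sum_{k\in J}e^{jk(\phi-\phi_0)}$. The trigonometric polynomial $T|y|^2$ is nonnegative, has constant term $|J|$, and has degree less than $n+r$. Averaging it over the points $\phi_0+2\pi k/(n+r)$ gives
\[
|J|\ge\frac{T(\phi_0)|J|^2}{n+r}.
\]
Letting $n\to\infty$ yields $T(\phi_0)\le m+1$.

\emph{(b)} We use a Fej\'er-type construction of a nonnegative cosine polynomial. Put $n=m+1$ and
\[
g(w)=\sum_{k=1}^mk(n-k)w^{k-1}.
\]
On the unit circle, $|g|^2$ has mean $n(n^4-1)/30$, and $|(1-w)g|^2$ has mean $n(n^2-1)/3$. Divide $|(1-w)g|^2$ by its mean. The result is a nonnegative cosine polynomial $1-\sum_{l=1}^mc_l\cos l\phi$ that vanishes at $\phi=0$. Thus $Q(w)=\sum c_lw^l$ has $Q(1)=1$, and $\re Q<1$ in the open disk. Since $(1-\cos l\phi)/(1-\cos\phi)$ has mean $l$,
\[
Q'(1)=\sum lc_l=\frac{2n(n^4-1)/30}{n(n^2-1)/3}=\frac{n^2+1}5.
\]

Let $q=\lfloor r/m\rfloor$ and $\eta=hqQ'(1)$, so that $\eta>\tau_0$. Choose $k_a\in(\tau_0/\eta,1)$, $k_v=(1-k_a)/\eta$ and any $k_p>0$. Give link $lq$ the gains $c_l(k_a,k_v,k_p)$. Then
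\[
(1+\tau s)F=R(s)-N(s)Q(w^q),
\]
where
\begin{align*}
N&=k_as^2+k_vs+k_p,\\
R&=\tau s^3+s^2+(k_v+\eta k_p)s+k_p.
\end{align*}
The cubic $R$ is Hurwitz because $\eta>\tau$. At $s=j\omega$ we have $N\ne0$ and
\[
\re\big[(R-N)\overline N\big]=(1-k_a)(k_a-\tau/\eta)\omega^4.
\]
So $\re(R/N)\ge1$, with equality only at $\omega=0$. Hence $F(j\omega,w)\ne0$ for $|w|<1$. The point $w=1$ is a zero only at $\omega=0$, and it is simple there because $Q'(1)\ne0$. The law is thus robustly string stable. The final claim follows from $q\ge r/(2m)$.

\emph{(c)} Part (b) with $m=1$ attains every $h>\tau_0/r$. For $r=1$ the lower bound is (a), so let $r\ge2$. Then
\[
\tilde A(-1)=1+k_{ar}-(1-2/r)k_{a1}.
\]
Evaluating $T\ge0$ at $\phi=2\pi k/r$ gives $k_{ar}+xk_{a1}\le1$ for $x=\cos(2\pi k/r)$. By convexity, this holds for all $x\in[-\cos(\pi/r),1]$. Since $\cos(\pi/r)\ge1-2/r$, we get $\tilde A(-1)\le2$. Now \eqref{eq:Abound} gives $h\ge\tau_0/r$. \hfill$\square$

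\section{Proof of Theorem~\ref{thm:rear}}\label{app:rear}

We prove (b) first. Condition \eqref{eq:cond} is a lattice analogue of Whitham's subcharacteristic condition \cite{whitham}, and the estimate adapts the usual energy method for damped waves.

\emph{(b)} Let $\Delta_i=X_i-X_{i-1}$ and $\Delta_{n+1}=0$. Put $\mu_i=1$ for $i<n$ and $\mu_n=1+b$. After division by $s/h+k_p$, the closed loop is
\begin{gather}
\mu_i\Lambda_iX_i+(1+b)\Delta_i-b\Delta_{i+1}=0, \label{eq:chain}\\
\Lambda_i=hs+\frac{h\tau_is^3}{s+hk_p}. \nonumber
\end{gather}
At $s=j\omega$ with $\omega>0$,
\begin{equation}
|\Lambda_i-jh\omega|\le h\tau_0\omega^2,\qquad \im\Lambda_i\ge h\rho\omega. \label{eq:Lam}
\end{equation}
Multiply \eqref{eq:chain} by $\overline X_i$ and sum over $1\le i\le k$:
\begin{multline}
\sum_{i\le k}\big(\mu_i\Lambda_i|X_i|^2+\overline X_i\Delta_i+b|\Delta_i|^2\big)\\
=b\overline X_k\Delta_{k+1}-b\overline X_0\Delta_1. \label{eq:energy}
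\end{multline}
Note that $2\re(\overline X_i\Delta_i)=|X_i|^2-|X_{i-1}|^2+|\Delta_i|^2$. Put $B=b+1/2$, $\nu=2Bh\rho\omega$, and
\[
\xi^2=\omega^2\sum_{i=1}^n|X_i|^2,\qquad \zeta^2=\sum_{i=1}^n|\Delta_i|^2.
\]

In \eqref{eq:energy} with $k=n$, add $\nu$ times the imaginary part to the real part. Use \eqref{eq:Lam}, the Cauchy--Schwarz inequality, and $\im(\overline X_0\Delta_1)=\im(\overline X_0X_1)$. This gives
\begin{multline}
B(\zeta-h\rho\xi)^2+h(Bh\rho^2-\tau_0)\xi^2\\
\le\tfrac12|X_0|^2+b|X_0|(\zeta+2Bh\rho\xi). \label{eq:coerc}
\end{multline}
By \eqref{eq:cond}, the left side is positive definite in $(\xi,\zeta)$. Hence $\xi+\zeta\le C|X_0|$. Here and in the rest of (b), $C$ denotes constants depending only on $h,k_p,b,\tau_0$.

For general $k$, the real part of \eqref{eq:energy} gives
\[
\tfrac12|X_k|^2\le\tfrac12|X_0|^2+(1+b)h\tau_0\xi^2+b(|X_0|+|X_k|)\zeta.
\]
Thus $|X_k|\le C|X_0|$.

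Evaluating \eqref{eq:chain} where $|\Delta_i|$ is largest gives $\max|\Delta_i|\le(1+b)\max|\Lambda_iX_i|$. So $|\Delta_i|\le C\omega|X_0|$ for $\omega\le1$. For $\omega\ge1$, the same bound follows from $\zeta\le C|X_0|$. Hence $E_i=\Delta_i+hsX_i$ satisfies $|E_i|\le C\omega|X_0|$. Moreover, \eqref{eq:chain} gives $E_n=-(\Lambda_n-hs)X_n$ and, for $i<n$,
\[
(1+b)E_i-bE_{i+1}=-(\Lambda_i-hs)X_i-bhs\Delta_{i+1}.
\]
The same maximum argument yields $|E_i|\le C\omega^2|X_0|$. The frequency responses from $a_0$ to $a_i$, $e_i$ and $\dot e_i$ are therefore bounded by $C$.

We next check stability. With $X_0=0$, \eqref{eq:coerc} excludes nonzero imaginary eigenvalues. At $s=0$, \eqref{eq:chain} forces all $\Delta_i=0$, so zero is not an eigenvalue either. Shrink all the lags continuously until \eqref{eq:cond} holds with $b=0$ and with $\max\tau_i$ in place of $\tau_0$. Then decrease $b$ to zero. No eigenvalue meets the axis along this path. At its end, the platoon is a cascade with characteristic polynomials
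\begin{equation}
\tau_is^3+s^2+(1/h+hk_p)s+k_p, \label{eq:cubic}
\end{equation}
which are Hurwitz because $\tau_ihk_p<1$. So the original platoon is stable. Parseval's identity and $\|e_i\|_\infty^2\le2\|e_i\|_2\|\dot e_i\|_2$ complete the proof of (b).

\emph{(a), sufficiency.} For any $h>0$, choose $k_p$ and $b$ satisfying \eqref{eq:cond}. On a ring with $w=e^{-j\phi}$, the law \eqref{eq:rear} has characteristic polynomial
\[
\tau s^3+s^2+hk_ps+(s/h+k_p)L,
\]
where $L=2B(1-\cos\phi)+j\sin\phi$. This $L$ lies in the region $\re L\ge B(\im L)^2$. For any $L$ in that region and any $\omega>0$, \eqref{eq:Lam} gives
\begin{multline*}
\re(\Lambda+L)+\nu\im(\Lambda+L)\\
\ge B(\im L+h\rho\omega)^2+h(Bh\rho^2-\tau_0)\omega^2>0.
\end{multline*}
The case $\omega<0$ follows by conjugation, and $s=0$ is a root only for $L=0$. The region with $0$ removed is connected. It contains $L=1$, where the polynomial is \eqref{eq:cubic}. So the polynomial is Hurwitz for $L\ne0$, and by continuity it has no root with $\re s>0$ for $L=0$. Moving the links to $\pm q$ replaces $w$ by $w^q$ and divides the headway by $q$.

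\emph{(a), necessity.} Suppose the numbers $|l|$, $l\in S$, are distinct, and take a ring stable law. Scale time so that $\tau=\tau_0=1$. Constants $C$ now depend only on $S$. The characteristic polynomial is $s^3+s^2+(g+V)s+P$, where $g=h\sum lk_{pl}\ne0$ and
\[
V=\sum k_{vl}(1-e^{-jl\phi}),\qquad P=\sum k_{pl}(1-e^{-jl\phi}).
\]
Taking $\phi=0$ shows that $g>0$. Because the $|l|$ are distinct, both $\max_\phi|\re f|$ and $\max_\phi|\im f|$ are norms on the real span of the functions $1-e^{-jl\phi}$. Each is therefore equivalent to the largest coefficient modulus, which we denote by $\|f\|$.

Write the three roots as $-(p_k+jq_k)$, so that $p_k\ge0$ and $\sum p_k=1$. Vieta's formulas give
\[
2(g+V)=1-\sum(p_k+jq_k)^2,\qquad P=\prod(p_k+jq_k).
\]
The first identity shows that $\sum q_k^2\le2(g+\re V)$ and $\im V=-\sum p_kq_k$. It follows that
\[
|\im V|^2\le2(g+\re V),\qquad |\re P|\le1+g+\re V.
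\]
By the equivalence of norms, $\|V\|^2\le C(g+\|V\|)$, and so $\|V\|+\|P\|\le C(1+g)$. If $g\ge1$, this gives $1/h=\sum lk_{pl}/g\le C$.

If $g<1$, all gains are bounded by $C$. The root that vanishes at $\phi=0$ is simple, and it expands as
\[
s=-\frac{j\phi}h-\frac{\phi^2}g\Big(\frac{\sum lk_{vl}}h+\frac{\sum l^2k_{pl}}2-\frac1{h^2}\Big)+O(\phi^3).
\]
Ring stability makes the expression in parentheses nonnegative, so $h^{-2}\le C(h^{-1}+1)$. In both cases, $h$ is bounded below by a positive constant that depends only on $S$. \hfill$\square$

\end{document}
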